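# Quickest detection in coupled systems when the past selects the sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the detection of the first of $N$ change points in a coupled system of sensors whose common signal is a general Itô drift. The usual worst-case criterion lets the past observations decide both when and where the first change occurs. We ask what is optimal when they decide only where. The answer is a system of interacting Shiryaev–Roberts statistics in which all the prior weight goes, at each instant, to the sensor whose statistic is smallest. We prove that the entrance time of this system into a convex set exactly minimizes the stationary Kullback–Leibler delay, at every false alarm level $\gamma$. We also prove that the optimal stationary and worst-case delays both equal $\log\gamma+\psi(N)-1+o(1)$, where $\psi$ is the digamma function. A threshold on the sum of the statistics attains this value, whereas the minimum of $N$ CUSUMs has $\log N$ in place of $\psi(N)$.

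**Keywords:** Kullback–Leibler divergence, Shiryaev–Roberts statistic, CUSUM, Atlas model, quickest detection

## I. INTRODUCTION

We study how quickly the first of several faults can be detected by $N$ coupled sensors. Think of a vibrating structure with one sensor on each member. A fault appears once the structure has absorbed a certain unknown amount of energy, which is a property of the material. Which member gives way first, however, may depend on how the structure has been moving. The time of the change is then exogenous, but its place is not.

Hadjiliadis, Schaefer and Poor [1] treated coupled systems under a Kullback–Leibler version [2] of Lorden's criterion. They showed that the minimum of $N$ CUSUMs has delay $\log\gamma+\log N-1+o(1)$, and that this is within $\log N$ of optimal. Unequal signals were treated in [3], correlated noise in [4], and changes in an unknown subset of sensors in [5].

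As Moustakides [6] explains, Lorden's criterion describes a mechanism that consults the observations before imposing the change, while the criteria of Shiryaev [7] and Pollak [8] describe one that does not. With several sensors there is a case in between, because the mechanism also has a sensor to choose. To our knowledge this case has not been studied. The closest exact solution, due to Ernst and Peskir [9], is Bayesian and draws the affected coordinate from a known law, independently of the data.

In this paper the first affected sensor is an arbitrary function of the past, and the other sensors may change at any later times. We show that the least favourable mechanism always selects the sensor with the least evidence of a change, where the evidence is computed under that same mechanism. This leads to an exactly optimal rule and to the optimal delay up to $o(1)$.

Giving a unit of drift to the lowest of several diffusions is a known idea in other settings. It is the "push-the-laggard" strategy of McKean and Shepp [10] and of Aldous's problem solved by Tang and Tsai [11], and it defines the Atlas model [12]. Those works concern additive Brownian motions and do not involve detection.

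The next section formulates the problem and gives the two theorems. We then discuss what remains open. The lemmas are proved in the Appendix.

## II. FORMULATIONS & RESULTS

We use the model of [1]. Let $\{\mathcal F_t\}$ be the right-continuous, locally completed filtration generated by the observations
$$dZ^i_t=\alpha_t\,1_{\{t>\tau_i\}}\,dt+dw^i_t,\qquad i=1,\dots,N. \tag{1}$$
The $w^i$ are independent Brownian motions, and $\alpha$ is a progressively measurable functional of all $N$ paths. An example is the autoregressive coupling $\alpha_t=-\sum_j Z^j_t$. Put
$$A_t=\frac12\int_0^t\alpha_s^2\,ds,\qquad L^i_t=\exp\Big(\int_0^t\alpha_s\,dZ^i_s-A_t\Big). \tag{2}$$

Let $P$ be the Wiener measure, which corresponds to no change, and let $E$ be its expectation. We assume that $A_t<\infty$. For all stopping times $\tau=(\tau_1,\dots,\tau_N)$, we assume that the law $P_\tau$ of (1) has density $\prod_iL^i_t/L^i_{t\wedge\tau_i}$ on $\mathcal F_t$. We also assume the energy condition of [1], [2], namely that $A_\infty=\infty$ almost surely under each $P_\tau$.

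Let $\sigma_s=\inf\{t:A_t>s\}$. Suppose that the first change occurs at energy level $s$ in sensor $i$, so that $\tau_i=\sigma_s$. The conditional delay of a stopping rule $T$ is
$$d_i(T,s)=\operatorname*{ess\,sup}_{\tau_j\ge\sigma_s,\ j\ne i}E_\tau\{(A_T-s)^+\mid\mathcal F_{\sigma_s}\}. \tag{3}$$
The supremum is over the later change points only, which may be infinite. Thus $d_i(T,s)$ is a function of the past. If the past selects the sensor in the worst way, the delay is $\max_id_i(T,s)$. We therefore consider
$$J_S(T)=\frac{\int_0^\infty E\{\max_id_i(T,s)\}\,ds}{E\{A_T\}},\qquad J_P(T)=\sup_{s\ge0}E\{\max_id_i(T,s)\mid A_T>s\}, \tag{4}$$
where the integral is read as an upper integral if necessary. Clearly $J_S\le J_P$. For $N=1$ and constant $\alpha$, these are Shiryaev's stationary delay and Pollak's delay. The criterion of [1], which we denote by $J_L$, takes the worst past instead of averaging over it. We call $T$ *admissible* if $\gamma\le E\{A_T\}<\infty$.

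These quantities depend on $T$ only through $A_T$. From now on we measure time by energy: we use the filtration $\mathcal G_t=\mathcal F_{\sigma_t}$, and write $T$ for $A_T$ and $L_t$ for $L_{\sigma_t}$. By Lévy's theorem,
$$L^i_t=\exp(\sqrt2B^i_t-t), \tag{5}$$
where $B$ is an $N$-dimensional $\{\mathcal G_t\}$-Brownian motion under $P$. Let $P_i$ be the law under which sensor $i$ alone changes, at time $0$. Its density on $\mathcal G_t$ is $L^i_t$. For $r\in\mathbb R_+^N$ write $|r|=\sum_ir_i$ and $m(r)=\min_ir_i$. Inequalities between vectors are coordinatewise.

An *allocation* is a progressively measurable process $a$ with values in the probability simplex. We think of $a^i_s$ as the probability that a change at time $s$ strikes sensor $i$. Define
$$R^{r,a,i}_t=L^i_t\Big(r_i+\int_0^t\frac{a^i_s}{L^i_s}\,ds\Big),\qquad\text{so that}\qquad dR^{r,a,i}=\sqrt2R^{r,a,i}dB^i+a^i\,dt. \tag{6}$$
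Taking $\tau_j=\infty$ in (3) gives $d_i(T,s)\ge E\{\int_s^{T\vee s}(L^i_t/L^i_s)\,dt\mid\mathcal G_s\}$. By Fubini's theorem, for every allocation,
$$E\{T\}\,J_S(T)\ \ge\ \int_0^\infty E\Big\{\sum_ia^i_sd_i(T,s)\Big\}ds\ \ge\ E\int_0^T|R^{0,a}_t|\,dt. \tag{7}$$

Constant allocations give $N$ separate Shiryaev–Roberts statistics. We use instead the *laggard allocation*, defined by
$$\langle a_t,R^{r,a}_t\rangle=m(R^{r,a}_t)\quad\text{for a.e. }t. \tag{8}$$
In the original clock, and away from ties, the resulting statistic is computed from the data by
$$dR^i_t=\alpha_tR^i_t\,dZ^i_t+\tfrac12\alpha_t^2\,1_{\{R^i_t=\min_jR^j_t\}}\,dt. \tag{9}$$

**Lemma 1.** *For each $r\in\mathbb R^N_+$, condition (8) has a unique solution $a^r$. The process $R=R^r=R^{r,a^r}$ is a Feller process adapted to $B$. It is nondecreasing in $r$ and strictly positive for $t>0$. From every starting point it converges in law to an invariant law $\pi$, under which $\xi=(1/R^1,\dots,1/R^N)$ has density*
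$$\frac1{N!}\exp\big(-\max_i\xi_i\big),\qquad \xi\in(0,\infty)^N. \tag{10}$$

In particular, $1/m$ has the Gamma$(N,1)$ law under $\pi$, so $\pi(\log m)=-\psi(N)$. We write $S_t=|R_t|$, and note that $S_t-t$ is a $P$-martingale.

The next lemma shows that later changes can only help rules based on $R$. Call a set $\Gamma$ *increasing* if $r\in\Gamma$ and $r'\ge r$ imply $r'\in\Gamma$.

**Lemma 2.** *Let $T$ be the entrance time of $R$ into a closed increasing set, and let $D_i(r)=E_i\{T\}$ when $R_0=r$. If $s>0$, or if $R_0$ is strictly positive, then $d_i(T,s)=D_i(R_s)$ on $\{T>s\}$.*

For $\lambda>0$ and stopping times with finite mean, define
$$C(r,a,T)=E\int_0^T(|R^{r,a}_t|-\lambda)\,dt,\qquad V(r)=\inf_TC(r,a^r,T)\le0. \tag{11}$$
The laggard allocation is least favourable in the following sense.

**Lemma 3.** *Let $a$ be any allocation.*

*(i) We have $\inf_TC(r,a,T)\le V(r)$, and $V$ is symmetric, concave and nondecreasing.*

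*(ii) If $F$ is symmetric, concave and Lipschitz, then $EF(R^{r,a}_h)\le EF(R^r_h)$ for all $h>0$. The right side is symmetric and concave in $r$.*

Let $\Gamma_\lambda=\{V=0\}$, and let $T^*_\lambda$ be the entrance time of $R$ into $\Gamma_\lambda$.

**Lemma 4.** *The set $\Gamma_\lambda$ is closed, convex, symmetric and increasing, and*
$$\{|r|\ge e^{2\lambda}-1\}\subseteq\Gamma_\lambda\subseteq\{|r|\ge\lambda\}.$$

*(i) For each starting point, $T^*_\lambda$ is the unique minimizer in (11).*

*(ii) For $R_0=0$, the map $\lambda\mapsto E\{T^*_\lambda\}$ is continuous from $(0,\infty)$ onto $(0,\infty)$.*

*(iii) If $r$ is strictly positive and $r_i\le r_j$, then the delays of $T^*_\lambda$ satisfy $D_i(r)\ge D_j(r)$.*

Part (iii) says that the laggard is the hardest sensor for the rule designed against the laggard allocation. This gives an exact solution.

**Theorem 1.** *Let $\gamma>0$, start $R$ at $0$, and choose $\lambda$ so that $E\{T^*_\lambda\}=\gamma$. Then $T^*_\lambda$ minimizes $J_S$ among all admissible rules. In the energy clock it is the only minimizer.*

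**Proof:** For admissible $T$, inequality (7) with the laggard allocation and $V(0)\le0$ give
$$J_S(T)\ge\lambda+\frac{V(0)}{E\{T\}}\ge\lambda+\frac{V(0)}\gamma .$$
Now take $T=T^*_\lambda$. By Lemma 2 and Lemma 4(iii), both inequalities in (7) are equalities. By Lemma 4(i) and the choice of $\lambda$, so are the two above. Any other minimizer must also attain $V(0)$ in (11), and hence equals $T^*_\lambda$. ∎

To evaluate the optimum, we bound it from both sides.

**Lemma 5.** *If $R_0=0$, $\gamma\ge1$ and $T$ is admissible, then*
$$\frac1{E\{T\}}E\int_0^TS_t\,dt\ \ge\ \log\gamma+\psi(N)-1-\sqrt{\frac{2N\log(N\gamma)}\gamma}. \tag{12}$$

For the upper bound we use a head start, as is done for one sensor in [13]. For $\gamma>1$ let
$$c=\log\gamma,\qquad R_0=(c,\dots,c),\qquad T_\gamma=\inf\{t:S_t\ge\gamma+Nc\}.$$

**Lemma 6.** *We have $E\{T_\gamma\}=\gamma$ and $J_P(T_\gamma)\le\log\gamma+\psi(N)-1+o(1)$ as $\gamma\to\infty$.*

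**Theorem 2.** *For fixed $N$, as $\gamma\to\infty$, the infima of $J_S$ and of $J_P$ over admissible rules both equal*
$$\log\gamma+\psi(N)-1+o(1). \tag{13}$$
*The rule $T_\gamma$ attains (13) for both criteria. The error terms can be bounded independently of the coupling $\alpha$.*

**Proof:** Combine (7), Lemmas 5 and 6, and $J_S\le J_P$. Both lemmas involve only the Brownian motion in (5). ∎

*Remark 1:* For $N=1$, (13) is Shiryaev's classical formula [7], since $-\psi(1)$ is Euler's constant. The minimum of $N$ CUSUMs has its worst case at $s=0$, so by [1], [3] its $J_P$ is $\log\gamma+\log N-1+o(1)$. It therefore misses the optimum by $\log N-\psi(N)>0$, which is about $0.27$ for $N=2$.

*Remark 2:* The conditional delays for a single change are at most $J_L(T)$ even when the onset is a stopping time, as one sees by approximating it from above by discrete stopping times. Only these delays enter the last term of (7), so the right side of (12) also bounds $J_L$ from below. As a by-product, the bound $\log N$ in the theorem of [1] can be replaced by $\log N-\psi(N)<1/N$.

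## III. CONCLUSIONS AND FUTURE WORKS

When the past selects the first affected sensor but not the onset, the local statistics should compete for the prior weight, and the smallest should receive all of it. The resulting system (9) is exactly optimal for the stationary delay and optimal up to $o(1)$ for the worst-case delay. It lies between the two classical procedures. For one sensor it is the Shiryaev–Roberts statistic. For several, (10) shows that in equilibrium the logarithmic heights above the laggard are independent standard exponentials, as for CUSUMs reflected at a common floor.

We have not found the boundary of $\Gamma_\lambda$ in closed form, and we do not claim exact optimality for $J_P$. Our onset is exogenous in the energy clock, which is the same as being exogenous in real time when $|\alpha|$ is deterministic. Real-time onsets under general couplings remain open. So do unequal signals, for which the symmetry used in Lemma 3 is lost.

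## IV. APPENDIX

We write $\mathcal P_t$ for the semigroup of $R$ under $P$, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the coordinatewise product. By (6), $\sup_{t\le H}|R^{r,a}_t|$ has moments of all orders, bounded uniformly in $a$.

### A. Proof of Lemma 1

*Stability.* Define the defect of an allocation by $q_t=\langle a_t,R^{r,a}_t\rangle-m(R^{r,a}_t)\ge0$. Let $X=R^{r,a}$ and $X'=R^{r',a'}$ have defects $q$ and $q'$. Since $\langle X,a'\rangle\ge m(X)$ and $\langle X',a\rangle\ge m(X')$, we have $\langle X-X',a-a'\rangle\le q+q'$. Itô's formula and Gronwall's inequality give
$$E\|X_t-X'_t\|^2\le e^{2t}\Big(\|r-r'\|^2+2E\int_0^t(q_s+q'_s)\,ds\Big). \tag{14}$$
This proves uniqueness and continuity in $r$.

*Existence.* Fix a horizon $H=n\delta$, and let $\Lambda^i_{k}=L^i_{k\delta}/L^i_{(k-1)\delta}$. Given $\mathcal G_{k\delta}$-measurable probability vectors $\hat a_k$, put
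$$\hat R_0=r,\qquad\hat R_{k+1}=(\hat R_k+\delta\hat a_k)\circ\Lambda_{k+1}. \tag{15}$$
Suppose either that $a_t=\hat a_{\lfloor t/\delta\rfloor}$, or that for $k\ge1$ the vector $\hat a_k$ is the average of $a$ over $[(k-1)\delta,k\delta]$. In both cases (15) is (6) with the weight moved by at most $\delta$ in time, apart from at most $2\delta$ of unmatched weight. Continuity of $L$ and $1/L$ then gives
$$\sup_{t\le H}\sum_i|R^{r,a,i}_t-\hat R^i_{\lfloor t/\delta\rfloor}|\le\eta_\delta, \tag{16}$$
where $\eta_\delta$ does not depend on $a$ and tends to $0$ in $L^2$.

Define *water-filling* by $W(x)_i=x_i\vee w$, with $w$ chosen so that $|W(x)|=|x|+\delta$. Choose $\hat a_k$ so that $\hat R_k+\delta\hat a_k=W(\hat R_k)$, and set $a^\delta_t=\hat a_{\lfloor t/\delta\rfloor}$. The defect of $a^\delta$ is at most $\delta+2\eta_\delta$. By (14), $R^{r,a^\delta}$ converges in $L^2(dt\times dP)$.

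Let $a$ be a weak limit point of $a^\delta$. It is an allocation adapted to $B$. Since (6) is affine in the allocation, the limit of $R^{r,a^\delta}$ is $R^{r,a}$. Pairing weak with strong convergence shows that $a$ has zero defect. Uniqueness now yields the Markov property, and (14) the Feller property.

*Comparison.* Let $R$ and $R'$ satisfy (6) and (8) with strictly positive starting points $r\le r'$, and with driving processes $L$ and $L'$. Suppose that each $\log(L'^i/L^i)$ is absolutely continuous and nondecreasing. We claim that $R\le R'$.

Let $U=\{i:R^i>R'^i\}$ and $a(U)=\sum_{i\in U}a^i$. The function $\sum_i\log^+(R^i/R'^i)$ is absolutely continuous, with derivative at most
$$\frac{a(U)}{m(R)}-\frac{a'(U)}{m(R')}.$$
If $a(U)=0$, this is nonpositive. Otherwise some $i\in U$ has $R^i=m(R)$, so $m(R')<m(R)$. Every $j\notin U$ then has $R'^j\ge R^j>m(R')$. Hence $a'(U)=1$, and the derivative is negative. This proves the claim. By (14), monotonicity in $r$ extends to all of $\mathbb R^N_+$.

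*Positivity.* Let $\rho_t=\min_j\min_{0\le u\le v\le t}L^j_v/L^j_u$. Some sensor $j$ receives weight at least $t/N$ during $[0,t]$. At the right endpoint of the support of this weight, $R^j$ is minimal and is at least $\rho_tt/N$. Since $R^k_t\ge R^k_vL^k_t/L^k_v$ for all $k$ and $v\le t$,
$$m(R_t)\ge\rho_t^2\,t/N. \tag{17}$$

*Invariance.* Consider the smooth feedback allocation $a^i=e^{\beta/R^i}/\sum_je^{\beta/R^j}$. Under it, $x=\log R$ solves $dx=\sqrt2\,dB-\nabla U_\beta(x)\,dt$, where
$$U_\beta(x)=\sum_ix_i+\beta^{-1}\log\sum_j\exp(\beta e^{-x_j}).$$
For a smooth convex potential $U$ with $e^{-U}$ integrable, the normalized measure $e^{-U}dx$ is invariant for this equation [14, Sec. 2.2].

With $m=m(R)$ we have $a^i\le\exp(-\beta(R^i-m)/(R^i)^2)$, so the defect is at most $\|R\|^2/\beta$. By (14), these diffusions converge to the laggard process from every strictly positive starting point as $\beta\to\infty$. Their invariant laws converge in total variation to the law proportional to $\exp(-\sum_ix_i-\max_ie^{-x_i})\,dx$. This law is therefore invariant, and the substitution $\xi_i=e^{-x_i}$ turns it into (10).

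*Convergence.* By comparison, $R^r\ge R^0$. Thus $\Delta=|R^r|-|R^0|$ is a nonnegative martingale, and
$$d\langle\Delta\rangle=2\|R^r-R^0\|^2dt\ge(2/N)\Delta^2dt.$$
It converges and has finite total quadratic variation, so its limit is $0$. Hence any two solutions approach each other. Starting one of them from $\pi$ completes the proof. ∎

### B. Proof of Lemma 2

Under $P_\tau$ we have $\log L^j_t=\sqrt2\tilde B^j_t-t+2(t-A_{\tau_j})^+$, where $\tilde B$ is a Brownian motion. By local equivalence of the measures, $R$ still satisfies (6) and (8).

Start a second solution from $R_s$ at time $s$. Drive it by the same $\tilde B$, but omit the last term for $j\ne i$. By the comparison above it stays below $R$, so it enters the increasing set no earlier. Its conditional mean entrance time after $s$ is $D_i(R_s)$. The two solutions coincide when no other sensor changes. ∎

### C. Proof of Lemma 3

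Let $y\ge x$ with $|y|=|x|+\delta$. Then
$$\sum_i(W(x)_i-u)^+\le\sum_i(y_i-u)^+\quad\text{for all }u.$$
Indeed, for $u\ge w$ the left side is $\sum_i(x_i-u)^+$, and for $u<w$ it is $\sum_i(y_i-u)$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, $W(x)$ is a convex combination of permutations of $y$.

Let $F$ be symmetric, concave and Lipschitz. The function $y\mapsto EF(y\circ\Lambda_1)$ has the same properties, because the $\Lambda^i_1$ are i.i.d. Consequently
$$\mathcal MF(x):=\max_{\hat a}EF\big((x+\delta\hat a)\circ\Lambda_1\big)=EF\big(W(x)\circ\Lambda_1\big).$$
As a partial maximum of a jointly concave function, $\mathcal MF$ is again concave. It is also symmetric and Lipschitz.

For (ii), take $H=h$. Backward induction gives $EF(\hat R_n)\le\mathcal M^nF(r)$ for every chain (15), with equality for water-filling. Let $\delta\to0$. Use (16) for the given allocation, and use (14) and (16) for water-filling.

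For (i), define
$$F_n=0,\qquad F_k(x)=\min\{0,\ \delta(|x|-\lambda)+\mathcal MF_{k+1}(x)\}.$$
These functions are symmetric, concave and Lipschitz. For every chain (15), stopping at the first $k$ with $F_k(\hat R_k)=0$ costs at most $F_0(r)$. For water-filling, $F_0(r)$ is the optimal cost.

Rounding a stopping time $T\le H$ up to the grid changes $C$ by $O(\delta)$, uniformly in $a$ and $T$. Letting $\delta\to0$ as before, we obtain
$$\inf_{T\le H}C(r,a,T)\le\lim_{\delta\to0}F_0(r)=V_H(r):=\inf_{T\le H}C(r,a^r,T).$$
Finally, $V_H\downarrow V$ as $H\to\infty$, by truncation of stopping times. Symmetry and concavity pass to the limit, and monotonicity follows from Lemma 1. ∎

### D. Proof of Lemma 4

Write $C(T)=C(r,a^r,T)$ and $T^*=T^*_\lambda$.

*Step 1: the stopping set.* Let
$$v(x)=-\frac12\int_x^\infty\big(2\lambda-\log(1+y)\big)^+dy,\qquad\kappa_\lambda=-v(0).$$
Since $d\langle S\rangle\le2S^2dt$, the drift of $v(S)$ is at least
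$$\lambda-\tfrac12\log(1+S)-\frac{S^2}{2(1+S)}\ \ge\ \lambda-S.$$
As $v\le0$, for stopping times $\theta\le T$ with $E\{T\}<\infty$ we get
$$E\int_\theta^T(S_t-\lambda)\,dt\ge E\{v(S_\theta);\theta<T\}\ge-\kappa_\lambda P(\theta<T). \tag{18}$$
Thus $V(r)\ge v(|r|)$, which vanishes for $|r|\ge e^{2\lambda}-1$. If $|r|<\lambda$, a short wait has negative cost. This proves the two inclusions. Since $S_t-t$ is a martingale, it follows that $E\{T^*\}<\infty$.

Each $V_H$ is continuous by (14), so $V$ is upper semicontinuous. If $r^n\to r$, then eventually $r^n\ge(1-\varepsilon)r$, and so $V(r^n)\ge(1-\varepsilon)V(r)+\varepsilon V(0)$. Hence $V$ is continuous. The remaining properties of $\Gamma_\lambda$ follow from Lemma 3(i).

*Step 2: optimality.* By finite-horizon optimal stopping theory [15, Ch. I], the process $V_{H-t}(R_t)+\int_0^t(S-\lambda)$ is a submartingale, and the first zero $T_H$ of $V_{H-t}(R_t)$ attains $V_H(r)$. All the $V_H$ vanish outside one compact set, so $V_H\to V$ uniformly by Dini's theorem. Hence $T_H\uparrow T^*$, and dominated convergence gives $C(T^*)=V(r)$.

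Also, $V(R_t)+\int_0^t(S-\lambda)$ is a continuous submartingale. While $R$ is in the interior $O$ of $\Gamma_\lambda$, its increasing part grows at rate $S-\lambda>0$. Therefore
$$C(T)-V(r)\ge E\{-V(R_T)\}+E\int_0^T1_O(R_t)(S_t-\lambda)\,dt. \tag{19}$$

*Step 3: minimizing sequences.* Suppose that $C(T_n)\to V(r)$. We claim that
$$E|T_n-T^*|\to0,\qquad E\int_{T_n\wedge T^*}^{T_n\vee T^*}S_t\,dt\to0. \tag{20}$$
This includes the uniqueness in (i).

Fix $\eta>0$. The continuous process $V(R_t)$ is negative on $[0,T^*-\eta]$. The first term of (19) therefore forces $P(T_n\le T^*-\eta)\to0$.

By Blumenthal's zero-one law, there are arbitrarily small $t$ with $L^i_{T^*+t}>L^i_{T^*}$ for all $i$. At such times every coordinate of $R$ is strictly larger than at $T^*$, so $R$ is in $O$. (If $T^*=0$ and some $r_i=0$, use (17) for that coordinate.) The second term of (19) therefore forces $P(T_n>T^*+\eta)\to0$.

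Apply (18) with $\lambda+1$ in place of $\lambda$ and with $\theta=T_n\wedge(T^*+\eta)$. Since $C(\theta)\ge V(r)$,
$$E(T_n-T^*-\eta)^+\le C(T_n)-V(r)+\kappa_{\lambda+1}P(T_n>T^*+\eta)\to0.$$
As $\eta$ is arbitrary and $T^*$ is integrable, the first limit in (20) follows. Then $E\int_0^{T_n}S\to E\int_0^{T^*}S$, and Scheffé's lemma gives the second.

*Step 4: proof of (ii).* For $R_0=0$ we have $E\{T^*_\lambda\}=E\{S_{T^*_\lambda}\}\in[\lambda,e^{2\lambda}-1]$. The value $V(0)$ is finite and concave in $\lambda$, hence continuous. So as $\lambda'\to\lambda$, the times $T^*_{\lambda'}$ are minimizing for $\lambda$, and (20) applies.

*Step 5: proof of (iii).* Let $z=e_j-e_i$ and $0<\varepsilon\le\min(1,r_i/2)$. The point $r$ is a convex combination of $r+\varepsilon z$ and the point obtained from it by exchanging coordinates $i$ and $j$. By Lemma 3(i),
$$\inf_TC(r+\varepsilon z,a^r,T)\le V(r+\varepsilon z)\le V(r).$$
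Hence there are stopping times $T_\varepsilon$ with
$$C(T_\varepsilon)+\varepsilon E\int_0^{T_\varepsilon}(L^j_t-L^i_t)\,dt\le V(r)+\varepsilon^2. \tag{21}$$
Since $C(T_\varepsilon)\ge V(r)$, this gives $E\int_0^{T_\varepsilon}(L^j-L^i)\le\varepsilon$.

Both $L^i$ and $L^j$ are at most $S/r_i$. So (21) also gives $\frac12E\int_0^{T_\varepsilon}S-\lambda E\{T_\varepsilon\}\le1$. Together with (18) for $4\lambda$, this yields $E\int_0^{T_\varepsilon}S\le4+\kappa_{4\lambda}$. Returning to (21), we see that $C(T_\varepsilon)\to V(r)$. By (20) we may pass to the limit:
$$D_j(r)-D_i(r)=E\int_0^{T^*}(L^j_t-L^i_t)\,dt\le0.\qquad∎$$

### E. Proof of Lemma 5

First let $T$ be bounded. Put $g=E\{T\}$ and $G=E\int_0^TS_t\,dt$.

Let $\zeta$ be bounded, continuous and nondecreasing, and let $\zeta_h=\int_0^h\mathcal P_t\zeta\,dt$. Splitting $E\int_0^{T+h}\zeta(R_t)\,dt$ at $T$ and at $h$ gives
$$E\int_0^T\zeta(R_t)\,dt+E\zeta_h(R_T)=\zeta_h(0)+E\int_0^T\mathcal P_h\zeta(R_t)\,dt.$$
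By Lemma 1, $\zeta_h(R_T)\ge\zeta_h(0)$ and $\mathcal P_h\zeta\to\pi(\zeta)$. Hence
$$E\int_0^T\zeta(R_t)\,dt\le g\,\pi(\zeta). \tag{22}$$
By monotone convergence, (22) also holds for $\zeta=\log(m+\eta)$ with $\eta>0$.

By (8), the drift of $\sum_i(R^i+\eta)\log(R^i+\eta)$ is at most $S+1+\log(m(R)+\eta)$. Using (22) and letting $\eta\downarrow0$,
$$E\sum_iR^i_T\log R^i_T\le G+g\,(1-\psi(N)).$$

Now let $Q=\sum_iR^i(S-R^i)$. Its drift is at most $2S$, so $E\{Q_T\}\le2G$. Since $\log(1+x)\le\sqrt x$,
$$S\log S-\sum_iR^i\log R^i\le\sum_i\sqrt{R^i(S-R^i)}\le\sqrt{NQ}.$$
We have $E\{S_T\}=g$, so Jensen's inequality gives
$$g\log g\le G+g\,(1-\psi(N))+\sqrt{2NG}.$$

This extends to admissible $T$ by truncation. Thus $J=G/g$ satisfies
$$J+\sqrt{2NJ/\gamma}\ge\log\gamma+\psi(N)-1.$$
If $J\le\log(N\gamma)$, then (12) follows. Otherwise (12) holds because $\psi(N)<\log N$. ∎

### F. Proof of Lemma 6

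Write $T=T_\gamma$ and $b=\gamma+Nc$. Optional stopping of $S_t-t$ gives $E\{T\}=\gamma$.

*Step 1: conditioning on no alarm.* We claim that for bounded, continuous, nonincreasing $\chi$,
$$\limsup_{\gamma\to\infty}\ \sup_{s\ge0}E\{\chi(R_s)\mid T>s\}\le\pi(\chi). \tag{23}$$

Let $\ell(r)=\sum_i\sqrt{1+r_i}$ and $M=4N\sqrt{1+c}$. The drift of $\ell(R)$ is at most $N-\ell(R)/4$. So $e^{t/4}(\ell(R_t)-M)$ is a supermartingale with negative initial value. For large $\gamma$ it is nonnegative at $T$, because $\ell(R_T)\ge\sqrt b\ge M$. Stopping at $T\wedge s$ shows that $E\{\ell(R_s)\mid T>s\}\le M$ for all $s$.

From a starting point $r$, the drift bound also gives $P(T\le t)\le(\ell(r)+Nt)/\sqrt b$. Hence, for fixed $t$ and uniformly in $s$,
$$P(T\le s+t\mid T>s)\le\varepsilon_\gamma:=(M+Nt)/\sqrt b\to0.$$

We may assume $\chi\ge0$. If $s\ge t$, the Markov property at $s-t$ and monotonicity give
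$$E\{\chi(R_s)\mid T>s\}\le\frac{\mathcal P_t\chi(0)}{1-\varepsilon_\gamma}.$$
If $s<t$, monotonicity and invariance give
$$E\{\chi(R_s)\mid T>s\}\le\frac{\mathcal P_s\chi(c,\dots,c)}{1-\varepsilon_\gamma}\le\frac{\pi(\chi)}{(1-\varepsilon_\gamma)\,\pi([0,c]^N)}.$$
Letting $\gamma\to\infty$ and then $t\to\infty$ proves (23).

*Step 2: a bound on the delay.* Fix $h>0$ and $K\ge1$. Put $\varphi(x)=-\log(x\wedge K)$ and
$$\chi(r)=h+\max_iE\{L^i_h\,\varphi(R^{r,i}_h)\}.$$
By Lemma 1 and (17), $\chi$ is bounded, continuous and nonincreasing.

For $t\ge h$ we have $S_t\ge R^i_hL^i_t/L^i_h$. Under $P_i$, the process $\log L^i$ is a Brownian motion with drift $1$. Hence, for $b\ge K$,
$$D_i(r)\le h+E_i\log^+(b/R^{r,i}_h)\le\log b+\chi(r).$$
Lemma 2 and (23) now yield
$$\limsup_{\gamma\to\infty}\big(J_P(T_\gamma)-\log\gamma\big)\le\pi(\chi). \tag{24}$$

*Step 3: the maximum in $\chi$ is attained at the laggard.* Let $r$ be strictly positive with $r_i\le r_j$, and let $z=e_j-e_i$. Apply Lemma 3(ii) to $F(x)=\sum_k\int_0^{x_k}(\varphi\wedge n)$. For small $\varepsilon>0$,
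$$EF(R_h^{r+\varepsilon z,a^r})\le EF(R_h^{r+\varepsilon z})\le EF(R_h^{r,a^r}).$$
Differentiating the left side at $\varepsilon=0$ and letting $n\to\infty$ gives
$$E\{L^j_h\varphi(R^j_h)\}\le E\{L^i_h\varphi(R^i_h)\}.$$

*Step 4: the constant.* Let $E^\pi$ denote expectation with no change and with $R_0$ drawn independently from $\pi$. Since $\pi$ does not charge ties, we may take $a^i_t=1_{\{R^i_t=m(R_t)\}}$. By Step 3 and monotone convergence,
$$\lim_{K\to\infty}\pi(\chi)=h-\sum_iE^\pi\{a^i_0L^i_h\log R^i_h\}.$$
From (6),
$$E_i\log R^{r,i}_h=\log r_i+h+E_i\int_0^h\frac{a^i_t}{R^i_t}\,dt.$$
So the limit equals $\psi(N)-I_h$, where
$$I_h=\sum_i\int_0^hE^\pi\Big\{\frac{a^i_0L^i_ta^i_t}{R^i_t}\Big\}dt.$$
By stationarity we may shift the interval $[0,t]$ to $[h-t,h]$. Using (6) once more,
$$I_h=\sum_iE^\pi\Big\{\frac{a^i_h}{R^i_h}\int_0^ha^i_s\frac{L^i_h}{L^i_s}\,ds\Big\}=1-\sum_iE^\pi\Big\{a^i_h\,\frac{R^i_0L^i_h}{R^i_h}\Big\}.$$
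The last ratio lies in $[0,1]$. It tends to $0$ in probability, because $L^i_h\to0$ while $R^i_h$ has a fixed law on $(0,\infty)$. Thus $I_h\to1$. Letting $K\to\infty$ and then $h\to\infty$ in (24) completes the proof. ∎
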